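# A REFLECTION THEOREM FOR PSEUDOSPECTRA, WITH A SHARP CURVATURE BOUND AT THEIR OUTERMOST POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Lambda_\varepsilon$ be the $\varepsilon$-pseudospectrum of a matrix in the spectral norm, or of a closed operator on a Hilbert space. For matrices, it was shown in [M. Gürbüzbalaban and M. L. Overton, *SIAM J. Optim.*, 22 (2012), pp. 281–285] that $\Lambda_\varepsilon$ has no outward corners. We determine how sharply it can bend. If an open disc of radius $R$ avoids $\Lambda_\varepsilon$ and touches it at a point, then $\Lambda_\varepsilon$ contains the disc of radius $\min\{R,\varepsilon\}$ tangent at that point from the opposite side. This radius is optimal for every $R$ and $\varepsilon$. In particular, each point where the pseudospectral abscissa or radius is attained lies on a disc of radius $\varepsilon$ contained in $\Lambda_\varepsilon$, whatever the dimension and the departure from normality. Hence, for matrices and bounded operators, the convex hull of $\Lambda_\varepsilon$ is the $\varepsilon$-neighborhood of a convex set, and this property characterizes such hulls for bounded operators. Finally, we show that for arbitrary induced norms on $\mathbb C^n$ the radius that can be guaranteed at rightmost points has the exact order $\varepsilon/n$.

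**Key words.** pseudospectrum, pseudospectral abscissa, pseudospectral radius, curvature, spectral factorization, numerical range

**AMS subject classifications.** Primary, 15A18, 47A10; Secondary, 15A60, 47A68, 52A10

## 1. Introduction.

Let $A$ be a complex square matrix or, more generally, a closed, densely defined operator on a nonzero complex Hilbert space. Except in section 4, $\|\cdot\|$ is the Hilbert space norm or the operator norm that it induces, which for matrices is the spectral norm. Put $\sigma(z)=\|(A-zI)^{-1}\|^{-1}$, with $\sigma=0$ on the spectrum $\Lambda(A)$. For $\varepsilon>0$, the *$\varepsilon$-pseudospectrum* [TE05] is

$$\Lambda_\varepsilon(A)=\{z\in\mathbb C:\sigma(z)\le\varepsilon\}. \tag{1.1}$$

For a matrix, $\sigma(z)$ is the least singular value of $A-zI$, and $\Lambda_\varepsilon(A)$ consists of the eigenvalues of all matrices within distance $\varepsilon$ of $A$. When $A$ is bounded, robust stability in continuous and discrete time is measured by the *pseudospectral abscissa* and *radius*,

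$$\alpha_\varepsilon(A)=\max\{\operatorname{Re}z:z\in\Lambda_\varepsilon(A)\},\qquad \rho_\varepsilon(A)=\max\{|z|:z\in\Lambda_\varepsilon(A)\}. \tag{1.2}$$

We call $z_*$ an *outermost point in the direction* $e^{i\theta}$ if it maximizes $\operatorname{Re}(e^{-i\theta}z)$ over $\Lambda_\varepsilon(A)$. Both maxima in (1.2) are attained only at outermost points.

If $A$ is normal, then $\Lambda_\varepsilon(A)$ is a union of discs of radius $\varepsilon$. How much of this roundness survives without normality? Burke, Lewis, and Overton [BLO03a] showed that the pseudospectrum of a matrix is not "pointed outwards" at a nondegenerate boundary point, and they reported an unpublished argument of Trefethen for the general case. Gürbüzbalaban and Overton [GO12] gave a proof for all boundary points. They also proved the conjecture of Lewis and Pang [LP08] that the maximizers in (1.2) are not critical points of the resolvent norm, and deduced that the boundary is differentiable there. Cornean, Garde, and Jensen [CGJ26] obtained local growth estimates for the resolvent norm in Hilbert space, on neighborhoods that depend on the operator and the point. In the opposite direction, Pal and Yakubovich [PY17] showed that pseudospectra of nilpotent matrices can take essentially arbitrary nested shapes if the levels $\varepsilon$ may be chosen small enough.

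These results give no universal bound on the curvature. If $u,v$ are unit left and right singular vectors for the least singular value of $A-z_*I$ at a boundary point $z_*$, then $\{z:\|(A-zI)v\|\le\varepsilon\}$ is a disc in $\Lambda_\varepsilon(A)$ that passes through $z_*$. However, its radius is $\varepsilon|v^*u|$, and $|v^*u|$ can be arbitrarily small even at outermost points. Nor can there be a bound in terms of $\varepsilon$ alone at all boundary points, since the curvature can blow up just before two components coalesce.

We prove that such a near collision is the only way for the curvature to exceed $1/\varepsilon$. *If a disc of radius at most $\varepsilon$ touches $\Lambda_\varepsilon(A)$ from outside, then its mirror image lies inside.* Consequently, at its outermost points every pseudospectrum is at least as round as that of a normal matrix. For bounded $A$, the convex hull of $\Lambda_\varepsilon(A)$ is therefore the $\varepsilon$-neighborhood of a convex set $W_\varepsilon(A)$, which grows from the convex hull of the spectrum to the numerical range as $\varepsilon$ increases. We also determine which convex sets are $\varepsilon$-pseudospectra of Hilbert space operators. For matrices we obtain sharp error bounds for the computation of $\alpha_\varepsilon$ and a sharp area inequality, and we show that the radius $\varepsilon$ at an outermost point can be exceeded unless it comes from a normal eigenvalue.

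The inner product is essential. In section 4 we show that, for general induced norms on $\mathbb C^n$ with $n\ge3$, the best radius that can be guaranteed at outermost points lies between $\varepsilon/(2\sqrt2\,n)$ and $\varepsilon/(2n-4)$.

## 2. Previous results and notation.

We write $\mathbb D$ for the closed unit disc, $D(c,r)=c+r\mathbb D$, and bd and conv for the boundary and the convex hull. Inner products are linear in the first argument, and $X\preceq Y$ means that $Y-X$ is positive semidefinite. We set $\Lambda_0(A)=\Lambda(A)$, so that $\alpha_0(A)$ is the spectral abscissa. An eigenvalue $\lambda$ is *normal* if $Aw=\lambda w$ and $A^*w=\bar\lambda w$ for some $w\ne0$.

In any induced norm, $\sigma$ is Lipschitz with constant one, so

$$\Lambda_\varepsilon(A)+t\mathbb D\subset\Lambda_{\varepsilon+t}(A)\qquad(\varepsilon,t\ge0). \tag{2.1}$$

Thus $\alpha_\varepsilon(A)-\varepsilon$ is nondecreasing in $\varepsilon$. For a bounded operator on a Hilbert space [TE05, Theorem 17.4],

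$$\lim_{\varepsilon\to\infty}\big(\alpha_\varepsilon(A)-\varepsilon\big)=\sup\{\operatorname{Re}z:z\in W(A)\}, \tag{2.2}$$

where $W(A)=\{\langle Ax,x\rangle:\|x\|=1\}$ is the numerical range.

**Definition 2.1.** *An exterior disc of a closed set $S\subset\mathbb C$ at $z_*\in S$ is an open disc that is disjoint from $S$ and has $z_*$ on its boundary.*

Our main tool is the operator Fejér–Riesz theorem in degree one. Here $H^2(\mathcal H)$ is the Hardy space of $\mathcal H$-valued functions on the unit disc.

**Theorem 2.2** (see [Ros68]). *Let $Q_0=Q_0^*$ and $Q_1$ be bounded operators on a Hilbert space $\mathcal H$, and suppose that $Q(\zeta)=Q_0+\zeta Q_1+\bar\zeta Q_1^*\succeq0$ for $|\zeta|=1$. Then there are a closed subspace $\mathcal H_0\subset\mathcal H$ and a polynomial $\Phi(\zeta)=\Phi_0+\zeta\Phi_1$, with bounded coefficients mapping $\mathcal H$ to $\mathcal H_0$, such that $Q=\Phi^*\Phi$ on the unit circle and $\Phi H^2(\mathcal H)$ is dense in $H^2(\mathcal H_0)$.*

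Suppose in addition that $Q\succeq\eta^2I$ on the circle, where $\eta>0$. Multiplication by $\Phi$ is then an isomorphism of $H^2(\mathcal H)$ onto $H^2(\mathcal H_0)$. Its inverse intertwines the shifts, so it is multiplication by an analytic function bounded by $1/\eta$. Hence $\Phi(\zeta)$ is invertible for $|\zeta|\le1$. Applying this to $Q(\bar\zeta)$ and setting $F(\zeta)=\zeta\Phi(1/\zeta)$, we obtain bounded operators $C,M:\mathcal H\to\mathcal H_0$ with

$$F(\zeta)=C-\zeta M\ \text{ invertible for }|\zeta|\ge1,\qquad Q(\zeta)=F(\zeta)^*F(\zeta)\ \text{ for }|\zeta|=1. \tag{2.3}$$

Factorizations of this kind underlie Ando's theorem on the numerical radius [And73] and the Riccati equation for the stability radius [HP86]. There they certify an inequality on one side of a circle or line. We will use the factor on the other side, to construct approximate eigenvectors.

For one corollary we also need the Kneser–Poulsen theorem in the plane.

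**Theorem 2.3** (see [BC02]). *If the centers of finitely many discs of arbitrary radii are repositioned so that no distance between centers increases, then the area of their union does not increase.*

## 3. New results.

Our main result is the following reflection theorem.

**Theorem 3.1.** *Let $A$ be a matrix or a closed, densely defined operator on a Hilbert space, and let $\varepsilon>0$. Suppose that $\Lambda_\varepsilon(A)$ has an exterior disc at $z_*$ with radius $R$ and center $z_*+Re^{i\theta}$. Then*

$$D(z_*-re^{i\theta},\,r)\subset\Lambda_\varepsilon(A),\qquad\text{where } r=\min\{R,\varepsilon\}.$$

*Proof.* By shrinking the exterior disc towards $z_*$, we may assume that $R\le\varepsilon$. Let $c$ be its center. We have $\sigma>\varepsilon$ in the disc. By continuity, $\sigma\ge\varepsilon$ on its boundary and $\sigma(z_*)=\varepsilon$.

*Step 1: A quadratic form.* Use the coordinate $\zeta$ given by $z=c+\zeta(z_*-c)$. The exterior disc becomes $|\zeta|<1$, the point $z_*$ becomes $\zeta=1$, and the disc in the conclusion becomes $|\zeta-2|\le1$. Put

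$$G=(A-cI)^{-1},\qquad T=(z_*-c)G,\qquad Q(\zeta)=(I-\zeta T)^*(I-\zeta T)-\varepsilon^2G^*G.$$

Then $\|T\|=R/\sigma(c)\le1$ and $(A-zI)G=I-\zeta T$, so

$$\langle Q(\zeta)x,x\rangle=\|(A-zI)Gx\|^2-\varepsilon^2\|Gx\|^2 .$$

Let $\mu(\zeta)$ be the infimum of this form over unit vectors. Clearly $\mu\ge0$ on the unit circle. Moreover, $\mu(1)=0$. To see this, take unit vectors $v_j$ in the domain of $A$ with $\|(A-z_*I)v_j\|\to\varepsilon$. The vectors $x_j=(A-cI)v_j$ satisfy $\|x_j\|\ge\varepsilon$ and $\langle Q(1)x_j,x_j\rangle\to0$.

If $z\notin\Lambda_\varepsilon(A)$, then $I-\zeta T$ is invertible and

$$\langle Q(\zeta)x,x\rangle\ge\big(1-\varepsilon^2/\sigma(z)^2\big)\|(I-\zeta T)x\|^2,$$

so $\mu(\zeta)>0$. It is therefore enough to prove that $\mu(\zeta)\le0$ whenever $|\zeta-2|\le1$.

*Step 2: Factorization.* Fix $\eta\in(0,1)$ and apply (2.3) to the restriction of $Q+\eta^2I$ to the unit circle. Comparing Fourier coefficients gives

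$$C^*M=T,\qquad C^*C+M^*M=(1+\eta^2)I-(\varepsilon^2-R^2)G^*G\preceq(1+\eta^2)I, \tag{3.1}$$

where the inequality uses $R\le\varepsilon$. With $P=M^*M-T^*T$, the two equalities in (3.1) extend the factorization to the whole plane:

$$Q(\zeta)+\eta^2I=F(\zeta)^*F(\zeta)-(|\zeta|^2-1)P\qquad(\zeta\in\mathbb C). \tag{3.2}$$

For a unit vector $x$, define $s(x)\ge0$ by

$$s(x)^2=\|Mx-CTx\|^2+\|MTx\|^2 .$$

By (3.1), $\langle Mx,CTx\rangle=\|Tx\|^2$, and hence

$$\begin{aligned}s(x)^2&=\|Mx\|^2-2\|Tx\|^2+\|CTx\|^2+\|MTx\|^2\\ &\le\|Mx\|^2-(1-\eta^2)\|Tx\|^2\le\langle Px,x\rangle+\eta^2 .\end{aligned} \tag{3.3}$$

The middle expression also shows that $s(x)^2\le\|M\|^2\le2$.

*Step 3: The point of contact.* Since $\mu(1)=0$, the invertible operator $F(1)$ satisfies $\|F(1)^{-1}\|=1/\eta$. The same is then true of its adjoint, so there is a unit vector $y$ with $\|F(1)^*y\|\le2\eta$. From the identity

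$$Mx=(Mx-CTx)+MTx+F(1)Tx$$

we obtain, for every unit vector $x$,

$$|\langle Mx,y\rangle|\le\sqrt2\,s(x)+2\eta . \tag{3.4}$$

*Step 4: The reflected disc.* Let $|\zeta-2|\le1$. Then $1\le|\zeta|\le3$, so $F(\zeta)$ is invertible. Let $x$ be the unit vector in the direction of $F(\zeta)^{-1}y$. Since $F(\zeta)=F(1)-(\zeta-1)M$ and $|\zeta-1|\le2$, inequality (3.4) gives

$$\|F(\zeta)x\|=|\langle F(\zeta)x,y\rangle|\le2\eta+|\zeta-1|\,|\langle Mx,y\rangle|\le\sqrt2\,|\zeta-1|\,s(x)+6\eta .$$

Substituting this and (3.3) into (3.2), we find

$$\begin{aligned}\mu(\zeta)\le\langle Q(\zeta)x,x\rangle&\le\big(2|\zeta-1|^2-|\zeta|^2+1\big)s(x)^2+O(\eta)\\&=\big(|\zeta-2|^2-1\big)s(x)^2+O(\eta),\end{aligned}$$

with an absolute constant in $O(\eta)$. The first term is nonpositive, and $\mu(\zeta)$ does not depend on $\eta$. Letting $\eta\to0$ completes the proof. ∎

Suppose that the boundary is a smooth curve near $z_*$ with curvature $\kappa>1/\varepsilon$, where curvature is counted as positive when the set is locally convex. By Theorem 3.1, every externally tangent open disc of radius greater than $1/\kappa$ must then meet the pseudospectrum. In particular, a locally rightmost point with curvature above $1/\varepsilon$ is never globally rightmost.

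The proof also applies to a square matrix pencil $A-zN$ with $N\neq0$, where $\sigma(z)$ is its least singular value. One takes $G=(A-cN)^{-1}$ and $T=(z_*-c)NG$. If $R\|N\|\le\varepsilon$, then $T^*T\preceq\varepsilon^2G^*G$, which gives the inequality in (3.1). The resulting radius is $\min\{R,\varepsilon/\|N\|\}$.

The radius in Theorem 3.1 cannot be increased for any value of the parameters.

**Proposition 3.2.** *Let $R,\varepsilon>0$ and $r>\min\{R,\varepsilon\}$. There is a matrix $A$ of order at most two such that $\Lambda_\varepsilon(A)$ has an exterior disc of radius $R$ at a point $z_*$, but contains no disc of radius $r$ passing through $z_*$.*

*Proof.* If $R\ge\varepsilon$, take $A=0$. If $R<\varepsilon$, take $a>0$ large and

$$A=\begin{pmatrix}a&b\\0&-a\end{pmatrix},\qquad \varepsilon^2b^2=(R^2+a^2-\varepsilon^2)^2-4a^2R^2,\quad b>0 .$$

For large $a$, the greater singular value of $A-zI$ is at least $b>\varepsilon$. Hence $\Lambda_\varepsilon(A)$ is the set of $z=x+iy$ at which

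$$\det\big((A-zI)^*(A-zI)-\varepsilon^2I\big)=(|z|^2-R^2)(|z|^2+R^2-2a^2-2\varepsilon^2)+4a^2y^2$$

is nonpositive. This expression is positive for $|z|<R$ and vanishes at $z_*=R$. Near $z_*$, the pseudospectrum is given by $x-R\ge\kappa y^2/2+O(y^4)$, where

$$\kappa=\frac1R\cdot\frac{a^2-\varepsilon^2+R^2}{a^2+\varepsilon^2-R^2}.$$

For large $a$ we have $\kappa>1/r$, which proves the claim. ∎

At an outermost point there are exterior discs of every radius, so Theorem 3.1 gives the following at once.

**Corollary 3.3.** *Let $A$ and $\varepsilon$ be as in Theorem 3.1. If $z_*$ is an outermost point in the direction $e^{i\theta}$, then $D(z_*-\varepsilon e^{i\theta},\varepsilon)\subset\Lambda_\varepsilon(A)$. This applies in particular to every point where $\alpha_\varepsilon(A)$ or $\rho_\varepsilon(A)$ is attained.*

For bounded $A$, define the nonempty compact convex set

$$W_\varepsilon(A)=\operatorname{conv}\{c\in\mathbb C: D(c,\varepsilon)\subset\Lambda_\varepsilon(A)\}.$$

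**Corollary 3.4.** *Let $A$ be a matrix or a bounded operator on a Hilbert space. For every $\varepsilon>0$,*

$$\operatorname{conv}\Lambda_\varepsilon(A)=W_\varepsilon(A)+\varepsilon\mathbb D. \tag{3.5}$$

*The boundary of this set is a $C^{1,1}$ curve whose outer unit normal is Lipschitz with constant $1/\varepsilon$. The sets $W_\varepsilon(A)$ are nondecreasing in $\varepsilon$. In the Hausdorff metric they tend to $\operatorname{conv}\Lambda(A)$ as $\varepsilon\to0$, and to the closure of $W(A)$ as $\varepsilon\to\infty$.*

*Proof.* The right side of (3.5) is contained in the left. By Corollary 3.3, the two sides have the same support function, so they are equal. If $\pi$ is the nearest point projection onto $W_\varepsilon(A)$, the outer unit normal at a boundary point $z$ is $(z-\pi(z))/\varepsilon$, and the map $z\mapsto z-\pi(z)$ is nonexpansive.

By (3.5), the support function of $W_\varepsilon(A)$ in the direction $e^{i\theta}$ is $\alpha_\varepsilon(e^{-i\theta}A)-\varepsilon$. The remaining statements follow from (2.1), from (2.2), and from the fact that the compact sets $\Lambda_\varepsilon(A)$ decrease to $\Lambda(A)$ as $\varepsilon\to0$. ∎

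Conversely, for every nonempty compact convex set $K$, the set $K+\varepsilon\mathbb D$ is the $\varepsilon$-pseudospectrum of a normal operator with spectrum $K$. So (3.5) describes exactly which convex hulls occur for bounded operators. More generally, a single pseudospectrum can reveal nonnormality only if part of its boundary cannot be touched from outside by a disc of radius $\varepsilon$.

**Corollary 3.5.** *Let $\varepsilon>0$, and let $S\subsetneq\mathbb C$ be a nonempty closed set with an exterior disc of radius $\varepsilon$ at each boundary point, for example a convex set. The following are equivalent:*

(i) *$S$ is the $\varepsilon$-pseudospectrum of a closed, densely defined Hilbert space operator;*

(ii) *$S$ is a union of closed discs of radius $\varepsilon$;*

(iii) *$S$ is the $\varepsilon$-pseudospectrum of a normal operator.*

*If $S$ is compact and convex, these conditions hold if and only if $S$ is a Hausdorff limit of $\varepsilon$-pseudospectra of matrices.*

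*Proof.* Assume (i). Let $z\in S$, and let $z_*$ be a nearest point of $\operatorname{bd}S$, at distance $d$. If $d\ge\varepsilon$, then $D(z,\varepsilon)\subset S$. If $d<\varepsilon$, then $D(z,d)$ is disjoint from the exterior disc at $z_*$. Thus $z$ lies on the segment from $z_*$ to the center of the reflected disc, and that disc is contained in $S$ by Theorem 3.1. This proves (ii). If (ii) holds, a normal operator whose spectrum is the closed set $\{c:D(c,\varepsilon)\subset S\}$ gives (iii). Clearly (iii) implies (i).

Now let $S$ be compact and convex. If (ii) holds, finite subsets of the set of centers give diagonal matrices whose pseudospectra tend to $S$. Conversely, suppose that $\Lambda_\varepsilon(A_j)\to S$. Then the convex hulls also tend to $S$, and a subsequence of $W_\varepsilon(A_j)$ has a limit $K$. By (3.5), $S=K+\varepsilon\mathbb D$. ∎

The criss-cross algorithm [BLO03b] computes $\alpha_\varepsilon$ by intersecting the pseudospectrum with horizontal and vertical lines. Corollary 3.3 turns both kinds of search into error bounds that do not involve the order, the norm, or the conditioning of the matrix. For $0\le\ell\le2\varepsilon$, put

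$$e(\ell)=\varepsilon-\sqrt{\varepsilon^2-\ell^2/4}\ \le\ \frac{\ell^2}{4\varepsilon}.$$

**Corollary 3.6.** *Let $A$ be a matrix and let $\varepsilon>0$.*

(a) *Consider a family of equally spaced horizontal lines, extending over the whole plane, with spacing $\ell\le2\varepsilon$. If $x$ is the greatest real part of a point of $\Lambda_\varepsilon(A)$ on these lines, then $0\le\alpha_\varepsilon(A)-x\le e(\ell)$.*

(b) *Let $\alpha_0(A)\le x\le\alpha_\varepsilon(A)$. If the longest segment of the line $\operatorname{Re}z=x$ contained in $\Lambda_\varepsilon(A)$ has length $\ell<2\varepsilon$, then $\alpha_\varepsilon(A)-x\le e(\ell)$.*

*Proof.* By Corollary 3.3, $\Lambda_\varepsilon(A)$ contains a disc $D(c,\varepsilon)$ with $\operatorname{Re}c=\alpha_\varepsilon(A)-\varepsilon$. One of the lines in (a) passes within $\ell/2$ of $c$, which proves (a).

For (b), suppose first that $x\le\operatorname{Re}c$. The function $\alpha_t(A)=\max_{\|E\|\le1}\alpha_0(A+tE)$ is continuous in $t$, so $\alpha_t(A)-t=x$ for some $t\in[0,\varepsilon]$. Then $\Lambda_t(A)$ contains a disc of radius $t$ (a point if $t=0$) centered on the line $\operatorname{Re}z=x$. By (2.1), $\Lambda_\varepsilon(A)$ contains the concentric disc of radius $\varepsilon$, contradicting $\ell<2\varepsilon$. Hence $x>\operatorname{Re}c$. The line cuts from $D(c,\varepsilon)$ a chord of length at most $\ell$, so $x-\operatorname{Re}c\ge\sqrt{\varepsilon^2-\ell^2/4}$, as required. ∎

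Both bounds are attained for $A=0$, with suitably placed lines. So is the next one, whose proof uses Theorem 3.1 at points that need not be outermost.

**Corollary 3.7.** *For every matrix $A$ and all $t\ge\varepsilon>0$,*

$$\operatorname{area}\big(\Lambda_\varepsilon(A)+t\mathbb D\big)\le(1+t/\varepsilon)^2\operatorname{area}\Lambda_\varepsilon(A).$$

*Proof.* Fix $k>1+t/\varepsilon$. A point $z$ at distance $d\in(0,t]$ from $\Lambda_\varepsilon(A)$ is the center of an exterior disc of radius $d$. Theorem 3.1 gives a disc $D(c,r)\subset\Lambda_\varepsilon(A)$ with $r=\min\{d,\varepsilon\}$ and $|z-c|=d+r<kr$. Hence the interiors of the discs $D(c,kr)$ with $D(c,r)\subset\Lambda_\varepsilon(A)$ cover $(\Lambda_\varepsilon(A)+t\mathbb D)\setminus\operatorname{bd}\Lambda_\varepsilon(A)$. The omitted boundary lies on an algebraic curve and has area zero. For any finite subfamily, scaling and Theorem 2.3 give

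$$\operatorname{area}\bigcup_jD(c_j,kr_j)=k^2\operatorname{area}\bigcup_jD(c_j/k,r_j)\le k^2\operatorname{area}\bigcup_jD(c_j,r_j)\le k^2\operatorname{area}\Lambda_\varepsilon(A).$$

Exhaust the covered set by compact subsets and let $k$ decrease to $1+t/\varepsilon$. ∎

We next examine the case of equality in Corollary 3.3. A *corner* of a convex set is a point that maximizes $\operatorname{Re}(e^{-i\theta}z)$ over the set for an open interval of angles $\theta$. It is classical that corners of the numerical range of a matrix are eigenvalues [Don57]. The sets $W_\varepsilon(A)$ have the same property.

**Proposition 3.8.** *Let $A$ be a matrix, let $\varepsilon>0$, and let $z_*$ be an outermost point in the direction $e^{i\theta}$. Then $z_*-\varepsilon e^{i\theta}$ is a normal eigenvalue of $A$, or $\Lambda_\varepsilon(A)$ contains a disc of radius greater than $\varepsilon$ passing through $z_*$. In particular, every corner of $W_\varepsilon(A)$ is a normal eigenvalue.*

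*Proof.* We may assume that $z_*=0$, $\theta=0$, and $\varepsilon=1$. The matrix $(A-zI)^*(A-zI)-I$ is positive semidefinite on the imaginary axis. By Theorem 2.2 and the substitution $z=(1-\zeta)/(1+\zeta)$, it equals $(C-zM)^*(C-zM)$ there, for some square matrices $C$ and $M$. The quadratic terms show that $M$ is unitary, so we may take $M=I$. The linear terms show that $P=C-A$ is Hermitian, and the constant terms give $C^*C=A^*A-I$. Thus

$$A^*P+PA=-I-P^2,\qquad C^*P+PC=P^2-I, \tag{3.6}$$

and for all $z\in\mathbb C$ and all vectors $x$,

$$\|(A-zI)x\|^2-\|x\|^2=\|(C-zI)x\|^2+2(\operatorname{Re}z)\langle Px,x\rangle. \tag{3.7}$$

The eigenvalues of $A$ have negative real parts, so the first equation in (3.6) and Lyapunov's theorem show that $P$ is positive definite.

Since $\sigma(0)=1$, the matrix $C$ is singular. Choose a unit vector $w$ with $C^*w=0$. Evaluating the quadratic form of the second equation in (3.6) at $P^{-1}w$ gives $\|P^{-1}w\|=1$. Hence $\kappa=\langle P^{-1}w,w\rangle$ lies in $(0,1]$. For each $z$ there is a vector $x\ne0$ such that $(C-zI)x$ is a multiple of $w$, and then

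$$\|(C-zI)x\|^2=|z|^2|\langle x,w\rangle|^2\le\kappa|z|^2\langle Px,x\rangle .$$

By (3.7), $\Lambda_1(A)$ contains the disc $\kappa|z|^2+2\operatorname{Re}z\le0$, of radius $1/\kappa$. If $\kappa=1$, then $Pw=w$, and (3.6) gives $Cw=0$. In that case $Aw=A^*w=-w$, so $-1$ is a normal eigenvalue.

Finally, let $\lambda$ be a corner of $W_\varepsilon(A)$. By (3.5), the points $\lambda+\varepsilon e^{i\theta}$, for an open interval of $\theta$, form a circular arc of extreme points of $\operatorname{conv}\Lambda_\varepsilon(A)$. They are therefore outermost points, and no disc of radius greater than $\varepsilon$ inside the hull passes through them. The first statement now applies. ∎

## 4. Results for other norms.

Definition (1.1) makes sense for the matrix norm induced by any norm on $\mathbb C^n$. In that generality Corollary 3.3 already fails for $n=3$, and the correct radius depends on the dimension. The norm used in part (b) below is modeled on Shargorodsky's example of a locally constant resolvent norm [Sha08].

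**Theorem 4.1.** *Let $\varepsilon>0$.*

(a) *For every norm on $\mathbb C^n$ and every $n\times n$ matrix $A$, each outermost point of $\Lambda_\varepsilon(A)$ lies on a disc of radius $\varepsilon/(2\sqrt2\,n)$ contained in $\Lambda_\varepsilon(A)$.*

(b) *If $n\ge3$ and $r>\varepsilon/(2n-4)$, there are a norm on $\mathbb C^n$, an $n\times n$ matrix $A$, and a rightmost point of $\Lambda_\varepsilon(A)$ that lies on no disc of radius $r$ contained in $\Lambda_\varepsilon(A)$.*

*Proof.* By scaling, assume that $\varepsilon=1$.

(a) We may suppose that the point is $0$ and that $\Lambda_1(A)$ lies in the closed left half-plane. By (2.1), the eigenvalues $\lambda_1,\dots,\lambda_n$ have real parts at most $-1$. Since $\|A^{-1}\|=1$, there are a unit vector $u$ and a functional $\psi$ of norm one such that $f(w)=\psi((wI-A)^{-1}u)$ satisfies $f(0)=1$. Put $m=1-f$. Then $m(0)=0$ and $\operatorname{Re}m\ge0$ on the imaginary axis. Every point where $\operatorname{Re}m\le0$ belongs to $\Lambda_1(A)$.

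Let $q$ be the characteristic polynomial of $A$, and let $V=\{p/q:\deg p\le n\}$. Define

$$b(w)=\prod_{j=1}^n\frac{1+w/\bar\lambda_j}{1-w/\lambda_j},\qquad \tau=\sum_{j=1}^n\frac{2|\operatorname{Re}\lambda_j|}{|\lambda_j|^2}\le2n .$$

The functions $1$, $m$, and $b$ lie in $V$, and $|b|=1$ on the imaginary axis. By the scalar Fejér–Riesz theorem, there is $k\in V$ with $2\operatorname{Re}m=|k|^2$ on that axis. In particular, $k(0)=0$.

Fix $z\notin\Lambda(A)$ with $\operatorname{Re}z=-x<0$, and suppose that

$$d:=\frac{\tau|z|^2}{2x}\le\frac1{\sqrt2}. \tag{4.1}$$

Write $z'=-\bar z$ and $b(z)=Be^{i\varphi}$, where $B>1$. Then $b(z')=e^{i\varphi}/B$. Give $V$ the inner product of $L^2$ on the imaginary axis with respect to the probability measure $x\,dt/(\pi|it-z|^2)$. The functions $k$, $m$, and $b$ are bounded and analytic in the right half-plane, and $k/b$ is bounded and analytic in the left half-plane. Poisson's formula therefore gives

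$$k(z')=\langle k,1\rangle,\qquad k(z)=b(z)\langle k,b\rangle,\qquad \operatorname{Re}m(z')=\tfrac12\|k\|^2,\qquad\langle b,1\rangle=b(z'). \tag{4.2}$$

Evaluation at $0$ has squared norm $1+d$ on $V$. To see this, set $\lambda_{n+1}=z$. Multiplication by $\sqrt{2x}/(w-z)$ maps $V$ isometrically onto the subspace of $L^2(dt/2\pi)$ with the orthonormal Takenaka–Malmquist basis

$$\frac{\sqrt{2|\operatorname{Re}\lambda_j|}}{w-\lambda_j}\prod_{l<j}\frac{w+\bar\lambda_l}{w-\lambda_l},\qquad 1\le j\le n+1 .$$

The squared moduli of these functions at $0$ sum to $\tau+2x/|z|^2$, and multiplying by $|z|^2/(2x)$ gives $1+d$.

Bessel's inequality for the orthonormal pair $1$ and $(b-b(z'))/\sqrt{1-B^{-2}}$ now yields $|1-b(z')|^2\le d(1-B^{-2})$. Hence, by (4.1),

$$\cos\varphi\ge\tfrac12\big((1-d)B+(1+d)/B\big)\ge\sqrt{1-d^2}\ge d .$$

Put $g=1+e^{-i\varphi}b$, so that $\|g\|^2=2+2/B$ and $|g(0)|^2=2(1+\cos\varphi)\ge2(1+d)$. Since $k$ is orthogonal to the reproducing kernel at $0$, (4.2) gives

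$$\operatorname{Re}\big(k(z)\overline{k(z')}\big)\le\frac B4|\langle k,g\rangle|^2\le\frac B4\|k\|^2\Big(\|g\|^2-\frac{|g(0)|^2}{1+d}\Big)\le\frac12\|k\|^2=\operatorname{Re}m(z').$$

On the other hand, $m(z)+\overline{m(z')}=k(z)\overline{k(z')}$, because both sides are rational in $z$ and agree on the imaginary axis. Thus $\operatorname{Re}m(z)\le0$. The closure of the set defined by (4.1) is a disc through $0$ of radius $1/(\sqrt2\,\tau)\ge1/(2\sqrt2\,n)$, which proves (a).

(b) Let $N=n-2$. Choose distinct numbers $\gamma_1,\dots,\gamma_N>1$ so close to $1$ that $\tau=\sum_j2/\gamma_j>1/r$, and write

$$b(z)=\prod_{j=1}^N\frac{\gamma_j-z}{\gamma_j+z}=(-1)^N+\sum_{j=1}^N\frac{c_j}{z+\gamma_j}.$$

For small $\delta>0$, put $L=\delta^{-2}$ and $a=1-\delta+(-1)^N\delta$. On vectors $(s,w,t)\in\mathbb C\times\mathbb C^N\times\mathbb C$, define

$$A(s,w,t)=\Big(-Ls,\ \ \big(L\sqrt\delta\,s-\gamma_jw_j\big)_{j=1}^N,\ \ L^2as+L\sqrt\delta\sum_jc_jw_j-Lt\Big),$$

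$$\nu(s,w,t)=|s|+\sum_j|w_j|+\tfrac12|t|,\qquad\|(s,w,t)\|=\max\{|t|,\nu(s,w,t)\}.$$

By forward substitution, the lower left entry of $(zI-A)^{-1}$ is

$$f(z)=\frac{1-\delta+\delta b(z)}{(1+z/L)^2},$$

and the middle diagonal entries are $1/(z+\gamma_j)$.

Let $\eta=(\min_j\gamma_j-1)/2$, and consider the half-plane $\operatorname{Re}z\ge-\eta$. There the middle diagonal entries have modulus at most $1/(1+\eta)$. As $\delta\to0$, we have $|f|\le1+o(1)$ and all remaining entries are $o(1)$, uniformly on this half-plane. If $\|x\|\le1$, then $\nu(x)\le1$. Hence the last coordinate of $(zI-A)^{-1}x$ has modulus at most $\max\{|f(z)|,o(1)\}$, and

$$\nu\big((zI-A)^{-1}x\big)\le\max\{\tfrac12,\,1/(1+\eta)\}+o(1).$$

The choice $x=(1,0,0)$ shows that $\|(zI-A)^{-1}\|\ge|f(z)|$. For small $\delta$, it follows that $\Lambda_1(A)$ coincides with $\{|f|\ge1\}$ in the half-plane $\operatorname{Re}z\ge-\eta$.

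Since $f(0)=1$ and $|f|<1$ for $\operatorname{Re}z>0$, the origin is a rightmost point. From $\log b(z)=-\tau z+O(z^3)$ we obtain

$$\log f(z)=-(\delta\tau+2L^{-1})z+\tfrac12\big(\delta(1-\delta)\tau^2+2L^{-2}\big)z^2+O(z^3).$$

Thus the boundary of $\Lambda_1(A)$ is smooth near $0$, and its curvature at $0$ is

$$\frac{\delta(1-\delta)\tau^2+2L^{-2}}{\delta\tau+2L^{-1}} .$$

As $\delta\to0$, this tends to $\tau>1/r$, which proves (b). ∎
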